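\documentclass[a4paper,11pt,reqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\rk}{rk}

\title{Transport plans with monotone marginals\\ supported on a matroid polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_1,\dots,\mu_N$ be probability measures with nonincreasing densities on $[0,1]$. By a theorem of Wang and Wang and of Zimin, they are the marginals of a measure on the standard simplex whenever the vector of their means lies in that simplex. We prove that the simplex can be replaced by the base polytope of any matroid, and we prove the analogous statement for nonincreasing distributions on the integers. Conversely, if some coordinates may be constrained only through their means, then the lattice polytopes with this property are exactly those whose edges are parallel to vectors $e_i$ or $e_i-e_j$. This solves the multimarginal Monge--Kantorovich problem with such marginals for every $\mathrm{M}^\natural$-convex lattice cost. For the simplex, our argument is a new and short proof of the known theorem.
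\end{abstract}

\noindent\textbf{Keywords}\enspace Multimarginal transportation problem $\cdot$ Joint mixability $\cdot$ Monotone density $\cdot$ Matroid polytope $\cdot$ Polymatroid

\section{Introduction}

\subsection{Flat tuples and matroid polytopes}

Consider compactly supported probability measures $\mu_1,\dots,\mu_N$ on the real line, with means $m_k=\E(\mu_k)$. A \emph{transport plan} is a probability measure $\gamma$ on $\R^N$ with marginals $\mu_k$. The multimarginal Monge--Kantorovich problem asks for a plan minimizing $\int c\,d\gamma$. If the cost $c$ is convex, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int c\,d\gamma\ \ge\ c(m),\qquad m=(m_1,\dots,m_N).
\end{equation}
Equality holds exactly when $\gamma$ is concentrated on the set where $c$ agrees with a supporting affine function at $m$. So the sharpness of \eqref{eq:jensen} is a question about plans supported on a given convex set.

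The repulsive harmonic cost is equivalent to $(x_1+\dots+x_N)^2$, and the corresponding set is a hyperplane $\{x_1+\dots+x_N=C\}$. A tuple admitting a plan on such a hyperplane is called \emph{flat} in \cite{DGN,Zimin} and \emph{jointly mixable} in \cite{WW16}. For monotone densities there is a complete criterion.

\begin{theorem}[Wang and Wang \cite{WW16}, Zimin \cite{Zimin}]\label{thm:known}
Suppose that $\mu_k$ has support $[l_k,r_k]$ and a nonincreasing density on it. Then the tuple $\{\mu_k\}_{k=1}^N$ is flat if and only if $\max_k(r_k-l_k)\le\sum_k(m_k-l_k)$.
\end{theorem}

Normalize the measures so that $l_k=0$ and $\sum_k m_k=1$. The theorem then becomes a property of the standard simplex: nonincreasing densities on $[0,1]$ can be coupled inside the simplex as soon as their mean vector belongs to it. We ask \emph{which other convex sets have this property}.

Following \cite{Zimin}, we write $\D[l,r]$ for the set of measures $\alpha\delta(l)+(1-\alpha)\rho\,dx$, where $0\le\alpha\le1$ and $\rho$ is a nonincreasing probability density on $[l,r]$. Put $E=\{1,\dots,N\}$ and $x(S)=\sum_{k\in S}x_k$. The \emph{base polytope} of a matroid $M$ on $E$ is the convex hull of the indicator vectors of its bases. By Edmonds' theorem \cite{Edmonds} it equals
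\[
B(M)=\{x\in\R^N_+\colon x(S)\le\rk(S)\text{ for all }S\subset E,\ \ x(E)=\rk(E)\}.
\]
The standard simplex corresponds to the uniform matroid of rank one. Our first result is that every matroid has the same property.

\begin{theorem}\label{thm:matroid}
Let $M$ be a matroid on $E$, and let $\mu_k\in\D[0,r_k]$ have support $[0,r_k]$. A transport plan supported on $B(M)$ exists if and only if $m\in B(M)$ and $r_k\le1$ for all $k$.
\end{theorem}

For example, assign a nonincreasing density on $[0,1]$ to each edge of a connected graph. If the means form a fractional spanning tree, then some random fractional spanning tree has exactly these edge distributions. Theorem \ref{thm:known} handles one linear constraint, whereas here a single plan satisfies all the rank inequalities at once.

Our second result is a converse. The mean of a measure in $\D[0,1]$ is at most $1/2$, so such measures only test a part of a polytope. To reach all its faces, we allow some coordinates to be specified only by their means.

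\begin{definition}
A \emph{partial tuple} consists of a vector $m\in\R^N$, a set $I\subset E$ and probability measures $\{\mu_k\}_{k\in I}$ with $\E(\mu_k)=m_k$. It is \emph{realizable} on a compact set $K$ if some probability measure on $K$ has barycenter $m$ and $k$th marginal $\mu_k$ for each $k\in I$. It is a \emph{unit} partial tuple if each $\mu_k$ belongs to $\D[l_k,l_k+1]$ for some $l_k\in\Z$. A compact convex set $K$ has the \emph{mean property} if every unit partial tuple with $m\in K$ is realizable on $K$.
\end{definition}

A \emph{lattice polytope} is a polytope with vertices in $\Z^N$. If each of its edges is parallel to a vector $e_i$ or $e_i-e_j$, it is an \emph{integral generalized polymatroid}; see \cite{FT,Fujishige}.

\begin{theorem}\label{thm:classification}
For a nonempty compact convex set $K\subset\R^N$ the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
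\item $K$ is an integral generalized polymatroid;
\item $K$ is a lattice polytope and has the mean property;
\item both $K$ and $-K$ have the mean property.
\end{enumerate}
\end{theorem}

Together with the description of matroids by edge directions in \cite{GGMS}, this characterizes matroids in terms of couplings. A nonempty family of sets of equal size is the family of bases of a matroid if and only if the convex hull of its indicator vectors has the mean property.

Let us return to \eqref{eq:jensen}. Let $c$ be a maximum of finitely many affine functions on a lattice polytope $Q$. A \emph{cell} of $c$ is a nonempty set $\{x\in Q\colon c(x)=\ell(x)\}$, where $\ell$ is affine and $\ell\le c$ on $Q$. We call $c$ a \emph{lattice cost} if all its cells are lattice polytopes.

\begin{corollary}\label{cor:cost}
For a lattice cost $c$ on $Q$ the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
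\item all cells of $c$ are integral generalized polymatroids;
\item every unit partial tuple with $m\in Q$ is realized by a measure $\gamma$ on $Q$ with $\int c\,d\gamma=c(m)$.
\end{enumerate}
\end{corollary}

The costs in (a) are the convex extensions of $\mathrm{M}^\natural$-convex functions with bounded domain \cite[Chapter~6]{Murota}. An example on a lattice box is $\sum_{S\in\mathcal L}h_S(x(S))$, where any two sets of $\mathcal L$ are nested or disjoint, and each $h_S$ is convex and affine between consecutive integers.

The proofs go through the dual problem. In Section \ref{sec:averages} we take a test function $\varphi$ and a slope $t$, and choose the segment $[0,s]$ on which $\varphi(x)-tx$ has the least average. This average is a lower bound for the integral against every nonincreasing density. It is also an upper bound for the average over every final part $[a,s]$ of the segment.

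In Section \ref{sec:bases} we increase the slopes until the endpoints $s_k$ reach the boundary of the polytope. We fix the slopes on the set of coordinates that has become tight, and continue with the others. The result (Proposition \ref{prop:key}) is a random point of the polytope whose coordinates are uniform on final parts $[a_k,s_k]$.

In Section \ref{sec:existence} we use this random point to verify the dual inequality. We obtain a result for arbitrary polymatroids, over both $\R$ and $\Z$, with a necessary and sufficient condition on the allowed lengths of the supports (Theorem \ref{thm:polymatroid}). The statements above are deduced from it.

\subsection{Relation to earlier work}

Theorem \ref{thm:known} was proved for equal marginals in \cite{WW11} and in general in \cite{WW16}, by discretization and induction. Zimin \cite{Zimin} gave a different proof, based on the Krein--Milman theorem and on splitting tuples of step densities. The theorem underlies the sharp bounds for sums of risks in \cite{JHW,BLLW}. All these results concern one sum $x_1+\dots+x_N$. We know of no earlier result of this kind for matroid polytopes.

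Wang \cite[Open Problem 2]{Wang} asked for analytic proofs of the main mixability theorems that avoid combinatorial induction. For a hyperplane our construction needs only one step, and so it gives such a proof of Theorem \ref{thm:known}.

A discrete counterpart arose in the study of tri-colored sum-free sets. Pebody \cite{Pebody} proved that three nonincreasing distributions on $\{0,\dots,q\}$ whose means add up to $q$ are flat; see also \cite{Norin}. Lov\'asz and Sauermann \cite{LS} treated any number of copies of a truncated geometric distribution. Theorem \ref{thm:polymatroid} contains the hyperplane statement for all $N$ and extends it to matroids (Corollary \ref{cor:bases}). For the hyperplane itself, only the proof is claimed to be new.

Dual criteria for the existence of a measure with given marginals and support go back to Strassen \cite{Strassen}. Zimin suggests that flatness should admit a criterion similar to Strassen's convex order condition for martingales. The condition of Theorem \ref{thm:matroid} has this form: it says that the $\mu_k$ are dominated in convex order by the marginals of a random vertex of $B(M)$. Example \ref{ex:convex} shows that such domination is not sufficient for general polymatroids. We do not have a criterion for arbitrary polymatroids and arbitrary supports.

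Several ingredients of our proof are borrowed. Raising a common multiplier and fixing tight sets is the classical method for separable convex optimization over a polymatroid \cite{Fuj80,Groenevelt}. Our test functions are not convex, so the minimizers jump, and the jumps have to be absorbed by a random point. Uniform measures on final parts of segments also appear, on the primal side, in \cite[Section~3.2]{Zimin}. The discrete case of Lemma \ref{lem:sum} is the device of \cite[Lemma~9]{Pebody}.

\section{Monotone measures and averages over segments}\label{sec:averages}

\subsection{Notation and preliminaries}

We treat continuous and discrete measures together. Let $G$ denote either $\R$ or $\Z$. For $a\le b$ in $G$, put $[a,b]_G=[a,b]\cap G$, and let $\lambda_G[a,b]$ be the uniform probability measure on this set, with $\lambda_G[a,a]=\delta(a)$. Its mean is $(a+b)/2$. We omit the index when $G=\R$.

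Put $\D_\R[0,r]=\D[0,r]$. Let $\D_\Z[0,r]$ be the set of probability measures on $\{0,\dots,r\}$ with $\mu(\{0\})\ge\dots\ge\mu(\{r\})$. In both cases
\begin{equation}\label{eq:khinchin}
\D_G[0,r]=\overline{\mathrm{co}}\,\{\lambda_G[0,s]\colon s\in[0,r]_G\},
\end{equation}
where the closure is taken in the weak topology. For $G=\R$ this is Khinchin's representation; see \cite[Section~2.3]{Zimin}. For $G=\Z$, the coefficient of $\lambda_\Z[0,s]$ in $\mu$ is $(s+1)(\mu(\{s\})-\mu(\{s+1\}))$.

\begin{lemma}\label{lem:sum}
For nonnegative $d_1,\dots,d_n\in G$ there are random variables $\eta_1,\dots,\eta_n$ such that $\law(\eta_k)=\lambda_G[0,d_k]$ and $\law(\eta_1+\dots+\eta_n)=\lambda_G[0,d_1+\dots+d_n]$.
\end{lemma}
\begin{proof}
Let $U$ be uniform on $[0,1]$. If $G=\R$, put $\eta_k=d_kU$. If $G=\Z$, let the $\eta_k$ be conditionally independent given $U$, and binomial with parameters $(d_k,U)$. Their sum is conditionally binomial with parameters $(d_1+\dots+d_n,U)$. Both claims now follow from the identity $\int_0^1\binom di u^i(1-u)^{d-i}\,du=1/(d+1)$.
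\end{proof}

We need the following standard form of duality.

\begin{lemma}\label{lem:duality}
Let $K\subset\R^N$ be a nonempty compact set, and let $\mu_1,\dots,\mu_N$ be compactly supported probability measures on $\R$. Suppose that
\begin{equation}\label{eq:dual}
\min_{x\in K}\sum_{k=1}^N\varphi_k(x_k)\le\sum_{k=1}^N\int\varphi_k\,d\mu_k
\end{equation}
for all Lipschitz functions $\varphi_k\colon\R\to\R$. Then there is a transport plan supported on $K$.
\end{lemma}
\begin{proof}
Choose a segment $J$ such that $K\subset J^N$ and $\supp(\mu_k)\subset J$ for all $k$. The tuples of marginals of probability measures on $K$ form a weakly compact convex set. This set contains $(\delta(x_1),\dots,\delta(x_N))$ for every $x\in K$. If it does not contain $(\mu_1,\dots,\mu_N)$, the Hahn--Banach theorem gives continuous functions $\varphi_k$ on $J$ for which \eqref{eq:dual} fails. It then also fails for sufficiently close Lipschitz approximations of these functions.
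\end{proof}

\subsection{Initial segments with the least average}

\begin{definition}\label{def:w}
Let $\varphi$ be a Lipschitz function, and let $r\in G$ be positive. For $t\in\R$ put
\[
w(t)=\min_{s\in[0,r]_G}\int(\varphi(x)-tx)\,\lambda_G[0,s](dx),
\]
and let $\Sigma(t)$ be the set of points $s$ at which the minimum is attained.
\end{definition}

\begin{proposition}\label{prop:averages}
Let $L$ be a Lipschitz constant of $\varphi$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The sets $\Sigma(t)$ are nonempty, and the graph $\{(t,s)\colon s\in\Sigma(t)\}$ is closed. Moreover, $\Sigma(t)=\{0\}$ for $t<-L$ and $\Sigma(t)=\{r\}$ for $t>L$.
\item If $\mu\in\D_G[0,r]$, then $\int(\varphi(x)-tx)\,\mu(dx)\ge w(t)$.
\item If $s\in\Sigma(t)$ and $a\in[0,s]_G$, then $\int(\varphi(x)-tx)\,\lambda_G[a,s](dx)\le w(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The integral in Definition \ref{def:w} is continuous in $(t,s)$, and $[0,r]_G$ is compact. Hence the minimum is attained and the graph is closed. For $t<-L$ the function $\varphi(x)-tx$ is strictly increasing, so its average over $[0,s]_G$ is strictly increasing in $s$. For $t>L$ both are strictly decreasing. This proves (i). Assertion (ii) follows from \eqref{eq:khinchin}.

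In (iii) there is equality if $a=0$. Let $a>0$, and if $G=\R$ assume also that $a<s$. Then
\[
\lambda_G[0,s]=\alpha\lambda_G[0,a']+(1-\alpha)\lambda_G[a,s]
\]
for some $\alpha\in(0,1)$, where $a'=a$ if $G=\R$ and $a'=a-1$ if $G=\Z$. The integral of $\varphi(x)-tx$ against $\lambda_G[0,s]$ equals $w(t)$, and against $\lambda_G[0,a']$ it is at least $w(t)$. Therefore against $\lambda_G[a,s]$ it is at most $w(t)$. The remaining case, $G=\R$ and $a=s>0$, follows by letting $a$ increase to $s$.
\end{proof}

\section{Polymatroids and random bases}\label{sec:bases}

\subsection{Rank functions and compatible vectors}

In this section $E$ is any finite set. For a function $f$ on the subsets of $E$, write
\[
\Delta_kf(S)=f(S\cup\{k\})-f(S).
\]
We call $f$ a \emph{rank function} if $f(\varnothing)=0$, $f$ is nondecreasing, and $f$ is submodular, that is, $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. The last two conditions together say that each increment $\Delta_kf(S)$ is nonnegative and nonincreasing in $S$. The \emph{polymatroid} of $f$ and its set of \emph{bases} are
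\[
P(f)=\{x\in\R_+^E\colon x(S)\le f(S)\text{ for all }S\subset E\},\qquad
B(f)=\{x\in P(f)\colon x(E)=f(E)\}.
\]
A set $S$ is \emph{tight} for $x$ if $x(S)=f(S)$. We denote by $f_S$ the restriction of $f$ to subsets of $S$. The \emph{contraction} $f^S$ is defined on subsets of $E\setminus S$ by $f^S(T)=f(S\cup T)-f(S)$. Both are rank functions.

\begin{definition}
A vector $r\in\R_+^E$ is \emph{spanning} for $f$ if $r(E\setminus S)\ge f(E)-f(S)$ for all $S\subset E$. It is \emph{compatible} with $f$ if for all $k\in E$ and $S\subset E$
\[
\text{either}\quad\Delta_kf(S)=0\quad\text{or}\quad\Delta_kf(S)\ge r_k .
\]
\end{definition}

If $r\ge x$ for some $x\in B(f)$, then $r$ is spanning. It is immediate from the definitions that both properties pass from the pair $(f,r)$ to the pair $(f^S,r|_{E\setminus S})$.

The vector $(1,\dots,1)$ is compatible with every integer-valued rank function. If $f(S)=C>0$ for all nonempty $S$, then $B(f)$ is a simplex and compatibility means that $r_k\le C$ for all $k$. This is the inequality of Theorem \ref{thm:known} with $l_k=0$.

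The next facts are classical \cite{Edmonds}. We include their short proofs.

\begin{lemma}\label{lem:poly}
Let $f$ be a rank function with values in $G$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $x,s\in G^E$, where $x\in P(f)$, $x\le s$ and $s$ is spanning. Then there is $y\in B(f)\cap G^E$ with $x\le y\le s$. In particular, $B(f)\cap G^E$ is nonempty.
\item A vector $x$ belongs to $P(f)$ and has $S$ as a tight set if and only if $x|_S\in B(f_S)$ and $x|_{E\setminus S}\in P(f^S)$.
\item Let $\theta\in\R^E$ and $x,m\in B(f)$. If all the sets $S_\tau=\{k\colon\theta_k\le\tau\}$ are tight for $x$, then $\langle\theta,x\rangle\le\langle\theta,m\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Increase the coordinates of $x$ in turn, each as far as possible without leaving $P(f)$ or exceeding $s$. The resulting vector $y$ lies in $G^E$. For each $k$, either $y_k=s_k$ or $k$ belongs to a set that is tight for $y$. If $A$ and $B$ are tight, then
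\[
f(A\cup B)\le f(A)+f(B)-f(A\cap B)\le y(A)+y(B)-y(A\cap B)=y(A\cup B).
\]
So the union $T$ of all tight sets is tight, and $y(E)=f(T)+s(E\setminus T)\ge f(E)$. Thus $y\in B(f)$. For the last claim take $x=0$ and a large $s$.

(ii) The direct implication follows from the definitions. For the converse, note that for every $A\subset E$
\[
x(A)=x(A\cap S)+x(A\setminus S)\le f(A\cap S)+f(A\cup S)-f(S)\le f(A).
\]

(iii) Since $x(E)=m(E)$, we have $\langle\theta,m-x\rangle=\int_\R\bigl(x(S_\tau)-m(S_\tau)\bigr)\,d\tau$. The integrand equals $f(S_\tau)-m(S_\tau)\ge0$.
\end{proof}

\subsection{A random base with uniform coordinates}

We first show how to absorb an overshoot in one coordinate.

\begin{lemma}\label{lem:block}
Let $f$ be a $G$-valued rank function on a set $S$, and let $j\in S$. Suppose that $z\in B(f)\cap G^S$ and $s\in G^S$ satisfy
\[
z_k=s_k\quad\text{for }k\ne j,\qquad z_j\le s_j\le f(\{j\}).
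\]
Then there is a random vector $\xi$ with values in $B(f)\cap G^S$ such that, for every $k\in S$, we have $\law(\xi_k)=\lambda_G[a_k,s_k]$ with some $a_k\in[0,s_k]_G$.
\end{lemma}
\begin{proof}
The vector $s_je_j$ belongs to $P(f)$, and $s$ is spanning because $s\ge z$. By Lemma \ref{lem:poly}(i) there is $y\in B(f)\cap G^S$ with $y_j=s_j$ and $y\le s$. For $k\ne j$ put $d_k=z_k-y_k\ge0$. Since $y(S)=z(S)$, we have $\sum_{k\ne j}d_k=s_j-z_j$.

Take the random variables $\eta_k$, $k\ne j$, given by Lemma \ref{lem:sum} for these numbers, and set
\[
\xi_k=z_k-\eta_k\quad(k\ne j),\qquad \xi_j=z_j+\sum_{k\ne j}\eta_k .
\]
Then $\law(\xi_k)=\lambda_G[y_k,s_k]$ for $k\ne j$, and $\law(\xi_j)=\lambda_G[z_j,s_j]$. Also $\xi\ge0$ and $\xi(S)=f(S)$.

It remains to check the inequality for each $A\subset S$. If $j\notin A$, then $\xi(A)\le z(A)\le f(A)$. If $j\in A$, then
\[
\xi(A)=f(S)-\xi(S\setminus A)\le f(S)-y(S\setminus A)=y(A)\le f(A).\qedhere
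\]
\end{proof}

\begin{proposition}\label{prop:key}
Let $f$ be a $G$-valued rank function on $E$, and let $r\in G^E$ be spanning and compatible with $f$. For $k\in E$ and $t\in\R$, let $\Sigma_k(t)\subset[0,r_k]_G$ be nonempty sets. Assume that each $\Sigma_k$ has a closed graph and that $\Sigma_k(t)=\{r_k\}$ for all large $t$. Put $\Sigma(t)=\prod_k\Sigma_k(t)$, and suppose that $\Sigma(t_0)$ meets $P(f)$.

Then there are a vector $\theta\in[t_0,+\infty)^E$ and a random vector $\xi$ with values in $B(f)\cap G^E$ such that
\begin{enumerate}[label=\textup{(\arabic*)}]
\item every set $\{k\colon\theta_k\le\tau\}$, $\tau\in\R$, is tight for $\xi$;
\item for every $k$, $\law(\xi_k)=\lambda_G[a_k,s_k]$ with some $s_k\in\Sigma_k(\theta_k)$ and $a_k\in[0,s_k]_G$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $|E|$. For the empty set there is nothing to prove.

\emph{Step 1.} We find a number $t\ge t_0$, vectors $s\in\Sigma(t)$ and $z\in P(f)\cap G^E$, a set $S$ that is tight for $z$, and an index $j\in S$ such that
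\begin{equation}\label{eq:step}
z_k=s_k\quad\text{for all }k\in E\setminus\{j\},\qquad z_j\le s_j\le f(\{j\}).
\end{equation}

If $r\in P(f)$, then $r\in B(f)$ because $r$ is spanning. In this case take a large $t$, $z=s=r$, $S=E$ and any $j$.

Suppose that $r\notin P(f)$. The set of $t\ge t_0$ for which $\Sigma(t)$ meets $P(f)$ is then nonempty and bounded. It is closed, since the graphs are closed and $P(f)$ is compact. Let $t$ be its largest element, and choose $u\in\Sigma(t)\cap P(f)$. If $u$ has a nonempty tight set $S$, take $z=s=u$ and any $j\in S$. So we may assume that
\begin{equation}\label{eq:strict}
u(A)<f(A)\quad\text{for all nonempty }A\subset E.
\end{equation}

Choose $v^{(n)}\in\Sigma(t+1/n)$. None of these vectors lies in $P(f)$. After passing to a subsequence, they converge and violate the inequality for the same nonempty set $A$. Their limit $v$ belongs to $\Sigma(t)$ and satisfies $v(A)\ge f(A)$. Since $\Sigma(t)$ is a product, we may replace $v$ by the coordinatewise maximum of $u$ and $v$. Thus we may assume that $v\ge u$.

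Move continuously from $u$ to $v$, increasing the first coordinate to its final value, then the second, and so on. Let $z$ be the first point of this path that has a nonempty tight set $S$. By \eqref{eq:strict} and the inequality $v(A)\ge f(A)$, such a point exists, differs from $u$ and lies in $P(f)$. Let $j$ be the coordinate that is increasing just before $z$ is reached. Then $j\in S$ and $u_j<z_j\le v_j$. For $k\ne j$ we have $z_k\in\{u_k,v_k\}\subset\Sigma_k(t)$. It follows that $z_j=f(S)-z(S\setminus\{j\})\in G$.

Put $s_j=v_j$ and $s_k=z_k$ for $k\ne j$, so that $s\in\Sigma(t)$. We have $\Delta_jf(\varnothing)=f(\{j\})\ge z_j>0$. By compatibility, $f(\{j\})\ge r_j\ge s_j$. This proves \eqref{eq:step}.

\emph{Step 2.} Put $\theta_k=t$ for $k\in S$. By \eqref{eq:step}, Lemma \ref{lem:block} applies to $f_S$, $z|_S$ and $s|_S$. It gives a random vector $\xi'$ in $B(f_S)\cap G^S$ that satisfies (2) for all $k\in S$.

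The vector $r|_{E\setminus S}$ is spanning and compatible for $f^S$. Since $j\in S$, we have $s|_{E\setminus S}=z|_{E\setminus S}$, and this vector lies in $P(f^S)$ by Lemma \ref{lem:poly}(ii). So the induction hypothesis applies to $f^S$, with $t$ in place of $t_0$. It gives numbers $\theta_k\ge t$ for $k\notin S$ and a random vector $\xi''$ in $B(f^S)\cap G^{E\setminus S}$.

Take $\xi'$ and $\xi''$ independent, and put $\xi=(\xi',\xi'')$. By Lemma \ref{lem:poly}(ii), $\xi$ takes values in $B(f)\cap G^E$. Condition (2) holds by construction. For $\tau<t$ the set $\{k\colon\theta_k\le\tau\}$ is empty. For $\tau\ge t$ it equals $S\cup T$, where $T\subset E\setminus S$ is tight for $\xi''$ with respect to $f^S$. Hence $\xi(S\cup T)=f(S)+f^S(T)=f(S\cup T)$, which proves (1).
\end{proof}

\section{Existence of transport plans}\label{sec:existence}

\subsection{Plans supported on a polymatroid}

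\begin{proposition}\label{prop:full}
Let $f$ be a $G$-valued rank function on $E$, and let $r\in G^E$ be a compatible vector with positive coordinates. Suppose that $\mu_k\in\D_G[0,r_k]$ for all $k\in E$, and that the mean vector $m$ belongs to $B(f)$. Then there is a transport plan supported on $K=B(f)\cap G^E$.
\end{proposition}
\begin{proof}
We verify \eqref{eq:dual}. Given Lipschitz functions $\varphi_k$, define $w_k$ and $\Sigma_k$ from $\varphi_k$ and $r_k$ as in Definition \ref{def:w}. The vector $r$ is spanning because $r\ge m$. By Proposition \ref{prop:averages}(i), the sets $\Sigma_k(t)$ satisfy the assumptions of Proposition \ref{prop:key}; in particular, $\Sigma(t_0)=\{0\}\subset P(f)$ for a sufficiently negative $t_0$. Let $\theta$ and $\xi$ be given by that proposition. Then
\begin{align*}
\min_{x\in K}\sum_k\varphi_k(x_k)\ \le\ \sum_k\E\,\varphi_k(\xi_k)
&\le\sum_kw_k(\theta_k)+\E\langle\theta,\xi\rangle&&\text{by Proposition \ref{prop:averages}(iii)}\\
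&\le\sum_kw_k(\theta_k)+\langle\theta,m\rangle&&\text{by Lemma \ref{lem:poly}(iii)}\\
&\le\sum_k\int\varphi_k\,d\mu_k&&\text{by Proposition \ref{prop:averages}(ii)}.
\end{align*}
Lemma \ref{lem:duality} completes the proof.
\end{proof}

For partial tuples, compatibility is also necessary.

\begin{theorem}\label{thm:polymatroid}
Let $f$ be a $G$-valued rank function on $E$, and let $r\in G^E$ have positive coordinates. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $r$ is compatible with $f$;
\item every partial tuple with $m\in P(f)$ and $\mu_k\in\D_G[0,r_k]$, $k\in I$, is realizable on $P(f)\cap G^E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a) fails, so that $\Delta=\Delta_kf(S)\in(0,r_k)$ for some $S$ and $k\notin S$. Choose $m|_S\in B(f_S)$, put $m_k=\Delta/2$, and let the other coordinates be zero. Then $m\in P(f)$ by Lemma \ref{lem:poly}(ii). Take $I=\{k\}$ and
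\[
\mu_k=(1-\Delta/r_k)\,\delta(0)+(\Delta/r_k)\,\lambda_G[0,r_k].
\]
A measure on $P(f)$ with barycenter $m$ is concentrated on the face $\{x(S)=f(S)\}$. On this face $x_k\le\Delta<r_k$, so the $k$th marginal cannot be $\mu_k$. Thus (b) fails.

Now assume (a), and fix a partial tuple as in (b). We reduce the problem to Proposition \ref{prop:full}. First we add a slack coordinate. On $E^+=E\cup\{0\}$ put $f^+(S)=f(S)$ if $0\notin S$, and $f^+(S)=f(E)$ otherwise. All increments of $f^+$ vanish at sets containing $0$. For $S\subset E$ we have $\Delta_0f^+(S)=f(E)-f(S)$, and $\Delta_kf^+(S)=\Delta_kf(S)$ for $k\in E$. Hence $f^+$ is a rank function. With $m_0=f(E)-m(E)$, the extended vector $m$ lies in $B(f^+)$.

Next we split each coordinate outside $I$ into many copies. Choose a positive $\varepsilon\in G$ that does not exceed any positive increment of $f^+$. Choose a positive integer $n$ with $2m_k\le n\varepsilon$ for all $k\in E^+$. Let $\pi\colon\widetilde E\to E^+$ be a map under which each $k\in I$ has one preimage and every other element has $n$ preimages. Put $\widetilde f(S)=f^+(\pi(S))$. Then $\Delta_i\widetilde f(S)=\Delta_{\pi(i)}f^+(\pi(S))$, so $\widetilde f$ is a rank function.

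Let $i\in\widetilde E$ and $k=\pi(i)$. If $k\in I$, put $\widetilde r_i=r_k$ and $\widetilde\mu_i=\mu_k$. Otherwise put
\[
\widetilde r_i=\varepsilon,\qquad
\widetilde\mu_i=\Bigl(1-\frac{2m_k}{n\varepsilon}\Bigr)\delta(0)+\frac{2m_k}{n\varepsilon}\,\lambda_G[0,\varepsilon].
\]
The vector $\widetilde r$ is compatible with $\widetilde f$. The means $\widetilde m_i=\E(\widetilde\mu_i)$ add up to $m_k$ over $\pi^{-1}(k)$. Therefore $\widetilde m(S)\le m(\pi(S))\le\widetilde f(S)$, with equality for $S=\widetilde E$.

Proposition \ref{prop:full} gives a random vector $\widetilde X$ in $B(\widetilde f)\cap G^{\widetilde E}$ with marginals $\widetilde\mu_i$. For $k\in E$ put $X_k=\widetilde X(\pi^{-1}(k))$. Then $X(S)\le\widetilde f(\pi^{-1}(S))=f(S)$ for all $S\subset E$, and the law of $X$ realizes the partial tuple.
\end{proof}

In the discrete case we obtain a statement about lists of bases.

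\begin{corollary}\label{cor:bases}
Let $M$ be a matroid on $E$, let $q$ be a positive integer, and let $\mu_k\in\D_\Z[0,q]$ have mean vector $m$. Then $m/q\in B(M)$ if and only if there is a random list of $q$ bases of $M$ in which the number of bases containing $k$ has law $\mu_k$ for every $k$.
\end{corollary}
\begin{proof}
If such a list exists, then $m/q$ is an average of vertices of $B(M)$. Conversely, apply Proposition \ref{prop:full} with $G=\Z$, $f=q\rk$ and $r_k=q$. By the matroid partition theorem, every integer point of $qB(M)$ is a sum of indicator vectors of $q$ bases \cite[Chapter~42]{Schrijver}.
\end{proof}

\subsection{Three examples}

Theorem \ref{thm:matroid} does not extend to intersections of two matroid polytopes, even when all marginals are prescribed and uniform.

\begin{example}
The doubly stochastic $3\times3$ matrices form such an intersection. Take
\[
m=\begin{pmatrix}1/4&1/4&1/2\\1/4&1/4&1/2\\1/2&1/2&0\end{pmatrix},
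\qquad\mu_{ij}=\lambda[0,2m_{ij}].
\]
Suppose that a random doubly stochastic matrix $X$ has these marginals. The standard deviation of $X_{11}+X_{12}=1-X_{13}$ is the sum of the standard deviations of $X_{11}$ and $X_{12}$. These two variables have the same law, so $X_{11}=X_{12}$ almost surely. The second row and the first column give $X_{21}=X_{22}$ and $X_{11}=X_{21}$ in the same way. Hence $X_{13}=X_{23}$, and the third column forces $X_{13}=1/2$. This is a contradiction.
\end{example}

Without compatibility, even domination in convex order by the marginals of a measure on $P(f)$ is not sufficient.

\begin{example}\label{ex:convex}
Consider the polymatroid $P=\{x\in\R^4_+\colon x_1+x_2+x_3+x_4\le2,\ x_3+x_4\le1\}$ and the measures
\[
\mu_1=\tfrac13\delta(0)+\tfrac23\lambda[0,2],\qquad\mu_2=\lambda[0,1],\qquad\mu_3=\mu_4=\lambda[0,\tfrac56].
\]
Let $Y$ take the values $(2,0,0,0)$, $(1,0,1,0)$, $(1,0,0,1)$ with probability $1/6$ each, and the values $(0,1,1,0)$, $(0,1,0,1)$ with probability $1/4$ each. Then $Y\in P$. The law of $Y_k$ is obtained from $\mu_k$ by unbiased rounding to the neighboring integers, so it dominates $\mu_k$ in convex order.

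The means add up to $2$. Hence a plan on $P$ would satisfy $x_1+x_2=2-x_3-x_4\ge1$ almost surely. This is impossible, because $x_1=0$ with probability $1/3$ and $x_2<1$ almost surely.
\end{example}

Finally, partial tuples are needed in Theorem \ref{thm:classification}.

\begin{example}
The segment $\{(t,t,1-t,1-t)\colon0\le t\le1\}$ is not a generalized polymatroid. For a unit partial tuple with $I=E$ and mean on this segment, $t$ must be $0$, $1/2$ or $1$. The marginals are then either all Dirac measures or all equal to $\lambda[0,1]$. In each case the tuple is realizable on the segment.
\end{example}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:matroid}]
The conditions are necessary because $B(M)$ is a convex subset of $[0,1]^N$. If they hold, then $\mu_k\in\D[0,1]$ for all $k$. The vector $(1,\dots,1)$ is compatible with the rank function of $M$, so Proposition \ref{prop:full} gives the plan.
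\end{proof}

We use the following description of polytopes by their edge directions; see \cite[Theorem~17.1]{Fujishige} and \cite{AA}.
\begin{quote}
\emph{Let all edges of a polytope $K\subset\R^F$ be parallel to vectors $e_i-e_j$. Then the function $g(S)=\max_{x\in K}x(S)$ is submodular, and}
\[
K=\{x\colon x(S)\le g(S)\text{ for all }S\subset F,\ \ x(F)=g(F)\}.
\]
\end{quote}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
(c)$\Rightarrow$(b). Let $v$ be an extreme point of $K$. The only probability measure on $K$ with barycenter $v$ is $\delta(v)$. Suppose that $v_k=l+\alpha$ with $l\in\Z$ and $0<\alpha\le1/2$. Then the unit partial tuple with $m=v$, $I=\{k\}$ and $\mu_k=\lambda[l,l+2\alpha]$ is not realizable. The same argument for $-K$ excludes $1/2<\alpha<1$. So all extreme points of $K$ lie in $\Z^N$, and $K$ is a lattice polytope.

(b)$\Rightarrow$(a). Let $v$ and $v+d$ be the endpoints of an edge of $K$. A measure on $K$ whose barycenter lies on this edge is concentrated on the edge. If $d_i$ and $d_j$ are nonzero, then its $i$th and $j$th marginals are affine images of each other. In particular, either both have an atom or neither does.

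Suppose that $d_i>0$ and $d_j>0$ for some $i\ne j$. Choose $t>0$ with $2td_i<1$ and $2td_j<1$. Take $m=v+td$, $I=\{i,j\}$ and
\[
\mu_i=\lambda[v_i,v_i+2td_i],\qquad\mu_j=(1-2td_j)\,\delta(v_j)+2td_j\,\lambda[v_j,v_j+1].
\]
This is a unit partial tuple in which only $\mu_j$ has an atom, so it is not realizable. Hence $d$ has at most one positive coordinate. Exchanging the endpoints, we see that it has at most one negative coordinate.

It remains to exclude $d=ae_i-be_j$ with distinct positive integers $a$ and $b$. After exchanging the endpoints if necessary, we may assume that $a<b$. Take $m=v+d/(2b)$, $I=\{i,j\}$ and
\[
\mu_i=(1-a/b)\,\delta(v_i)+(a/b)\,\lambda[v_i,v_i+1],\qquad\mu_j=\lambda[v_j-1,v_j].
\]
This is again a unit partial tuple in which exactly one measure has an atom, which contradicts (b).

(a)$\Rightarrow$(c). Condition (a) is invariant under $K\mapsto-K$, so it suffices to prove the mean property for $K$. Fix a unit partial tuple with $m\in K$. Add the coordinate $x_0=-x(E)$, and put $F=E\cup\{0\}$. Then $K$ becomes a lattice polytope in $\R^F$ with all edges parallel to vectors $e_i-e_j$. The set $I$ is unchanged.

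For $k\in I$ we have $l_k\le m_k\le l_k+1/2$, so $l_k=\lfloor m_k\rfloor$. After translating by the integer vector with coordinates $-\lfloor m_k\rfloor$, $k\in F$, we may assume that $m\ge0$ and $\mu_k\in\D[0,1]$ for $k\in I$.

Let $g$ be the submodular function describing $K$. It is integer-valued because $K$ is a lattice polytope. Put
\[
f(S)=\min_{T\supset S}g(T).
\]
This function is integer-valued and nondecreasing. We have $f(\varnothing)=0$, because $g(\varnothing)=0$ and $g(T)\ge m(T)\ge0$ for all $T$. If the minima for $A$ and $B$ are attained at $A'$ and $B'$, then
\[
f(A)+f(B)\ge g(A'\cup B')+g(A'\cap B')\ge f(A\cup B)+f(A\cap B).
\]
So $f$ is a rank function. Since $f\le g$ and $f(F)=g(F)$, we have $B(f)\subset K$. Since $m(S)\le m(T)\le g(T)$ whenever $S\subset T$, we have $m\in B(f)$.

The vector $(1,\dots,1)$ is compatible with $f$. By Theorem \ref{thm:polymatroid} with $G=\R$, the partial tuple is realized by a measure on $P(f)$. Its barycenter lies in the face $B(f)$, so it is concentrated on $B(f)\subset K$. Undoing the translation and discarding the coordinate $x_0$, we obtain the required measure.
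\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
The cells cover $Q$. Let $K=\{c=\ell\}$ be a cell, and let $\gamma$ be a probability measure on $Q$ with barycenter $m\in K$. Then $\int c\,d\gamma-c(m)=\int(c-\ell)\,d\gamma$, which vanishes if and only if $\gamma$ is concentrated on $K$. So condition (b) of the corollary says exactly that every cell has the mean property. The cells are lattice polytopes, and the claim follows from Theorem \ref{thm:classification}.
\end{proof}

\end{document}
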